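\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\top}\newcommand{\lf}{\lfloor}\newcommand{\rf}{\rfloor}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
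\newcommand{\bY}{\mathbf Y}
\newcommand{\bbe}{\boldsymbol\beta}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bth}{\boldsymbol\theta}\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\cI}{\mathcal I}\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Darling--Erd\H{o}s laws under heteroscedasticity]{Darling--Erd\H{o}s laws for
change point tests in linear models with unstructured heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Standardized cumulative sums of regression residuals are studied when the
distribution of the covariates and errors may change at every observation.
Horv\'ath, Rice and Zhao obtained Darling--Erd\H{o}s laws for their Euclidean and
maximum norms under piecewise stationarity. We find the asymptotic null
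distribution for every norm, with no regularity of the covariances in time, $2+\delta$
moments of the covariates and scores, and a dependence exponent $\alpha>1/2$ in place
of $\alpha>2$. The threshold $1/2$ cannot be lowered. The limit is free of the
heteroscedasticity if and only if the norm satisfies an isotropy condition.
Variances may vanish or explode at the ends of the sample, and a phase transition
is found in this case. We also prove the limit law for an untrimmed statistic
standardized by kernel estimators with bandwidth $h$. Its norming constants depend
on $N/h$ instead of the sample size $N$. This yields a consistent test of
asymptotically exact level which requires no simulation.
\end{abstract}
\maketitle

\section{Introduction}

Tests for the stability of a time series regression are often applied to data whose
volatility is itself unstable. Their null distributions then typically depend on
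the unknown path of the variance. Zhou (2013) and G\'orecki et al.\ (2018)
approximate such distributions from the data, and Cai and Zhou (2026) treat multiple
changes in nonstationary series. Horv\'ath et al.\ (2021) use heavy weights
to obtain a pivotal limit. Heinrichs and Mies (2026) give conservative self-normalized
tests for a scalar mean that are valid for general variance paths.

Another approach is to standardize the cumulative sum (CUSUM) process at each time
point. For identically distributed data this leads to the extreme value law of
Darling and Erd\H{o}s (1956); see Cs\"org\H{o} and Horv\'ath (1997) and Dierickx and
Einmahl (2018). Horv\'ath and Trapani (2021) use this approach in heteroscedastic
random coefficient autoregressions. The work closest to ours is Horv\'ath, Rice and
Zhao (2025), cited below as HRZ. Their Theorem 2.2 shows that the classical laws for
the Euclidean and the maximum norm persist in a linear model with finitely many
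stationary regimes. In that model the maximum is attained in the first or the last
regime, so the heteroscedasticity does not act on the part of the sample that determines
the limit. The standardization in their theorem is the true limiting covariance.

We work with the same model,
\begin{equation}\label{model}
y_i=\sum_{j=1}^{R+1}\bx_i^\T\bbe_j\mathbf 1\{k_{j-1}<i\le k_j\}+\eps_i,\qquad 1\le i\le N,
\end{equation}
where $\bx_i\in\mathbb R^d$, $d$ is fixed, $k_0=0$ and $k_{R+1}=N$. The hypotheses are
\[
H_0:\ \bbe_1=\dots=\bbe_{R+1}\qquad\text{and}\qquad H_A:\ \bbe_j\ne\bbe_{j+1}\ \text{for some }j.
\]
With $\hat\bbe_N$ the least squares estimator from the full sample, the CUSUM process is
\[
\hat\bS_k=\sum_{i=1}^k\hat\bxi_i,\qquad \hat\bxi_i=\bx_i(y_i-\bx_i^\T\hat\bbe_N).
\]
Since $\hat\bS_N=\mathbf 0$, the process $\mathbf Z_N(t)$ of HRZ is
$N^{-1/2}\hat\bS_{\lf(N+1)t\rf}$.

We extend their theorem in three ways. First, stationarity is not assumed on any
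stretch of the sample, and the moment and dependence conditions are weakened.
Second, we allow every norm, and we characterize the norms whose limit is
unaffected by heteroscedasticity. All $\ell_p$ norms have this property, but some other
norms fail even for independent observations. Third, we prove the limit law with
estimated covariances. The bandwidth enters this law, although the estimator is
consistent.

The main tool is an exit probability for standardized Gaussian processes with
independent increments, Lemma \ref{poisson}. Its local analysis follows Pickands
(1969) and Piterbarg (1996). Related tail formulas for locally stationary chi processes
are given by Liu and Ji (2017) and Qiao (2021). Here the local covariance can
be discontinuous and singular, and the norm need not be smooth. We handle this by
bounding short range clustering with the Gaussian mixture martingale known from the
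theory of self-normalized processes (de la Pe\~na et al., 2009).

Section \ref{s2} contains the results for known covariances and Section \ref{s3}
those for estimated ones. Critical values and consistency are discussed in Section
\ref{s4}, and Section \ref{s5} lists what remains open. The proofs are in the
appendices.

\section{Unstructured changes in the variance model}\label{s2}

The observations may form a triangular array, and the index $N$ is suppressed. We write
$\|\cdot\|$ for the Euclidean and the operator norm, and order symmetric matrices in
the usual way. Square roots of matrices are symmetric. Let $\bxi_i=\bx_i\eps_i$ and
$\bS_k=\bxi_1+\dots+\bxi_k$. For fixed $\varrho_1,\varrho_2>-1/2$ put
\[
\sigma_i=\Big(\frac iN\Big)^{\varrho_1}\Big(\frac{N+1-i}N\Big)^{\varrho_2},\qquad
v_j(t)=N\Big(\frac tN\Big)^{1+2\varrho_j},\quad j=1,2 .
\]
The $\sigma_i$ serve only as an envelope. The basic case is $\varrho_1=\varrho_2=0$,
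where $\sigma_i=1$ and $v_j(t)=t$. For each $N$ let $\eta_j$, $j\in\mathbb Z$, be
independent random elements, and write $a_i^{(m)}=E(a_i\mid\eta_j,\ |j-i|\le m)$.
All constants below are independent of $N$.

\begin{assumption}\label{a1}
$E\bxi_i=\mathbf 0$, and there are $p>2$, $\alpha>1/2$ and $C$ such that for all $i$ and $m\ge1$
\[
\|\bxi_i\|_{L^p}\le C\sigma_i,\quad \|\bxi_i-\bxi_i^{(m)}\|_{L^p}\le C\sigma_im^{-\alpha},\quad
\|\bx_i\|_{L^p}\le C,\quad \|\bx_i-\bx_i^{(m)}\|_{L^p}\le Cm^{-\alpha}.
\]
\end{assumption}

Let $\bA_k=\sum_{i\le k}E\bx_i\bx_i^\T$, $\bG_k=\Cov(\bS_k)$ and $\bG_k^*=\Cov(\bS_N-\bS_k)$.

\begin{assumption}\label{a2}
There are $c>0$ and an integer $n_0\ge1$ such that for $n_0\le k\le N$:
(i) $\bA_N\ge cN\bI$;
(ii) $\bG_k\ge cv_1(k)\bI$ and $\bG^*_{N-k}\ge cv_2(k)\bI$;
(iii) $\bA_k\ge ck\bI$ if $\varrho_1\ge1/2$, and $\bA_N-\bA_{N-k}\ge ck\bI$ if $\varrho_2\ge1/2$.
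\end{assumption}

Only sums starting at an end of the sample must be nondegenerate. Put
$\bU_k=\bA_k\bA_N^{-1}$. We begin with the counterpart of Theorem 2.1 of HRZ.

\begin{theorem}\label{t1}
Let $H_0$ and Assumptions \ref{a1} and \ref{a2}(i) hold with $\varrho_1,\varrho_2\ge0$.
Let $w>0$ be bounded away from zero on compact subsets of $(0,1)$, with
$w^2(t)/(t(1-t))\to\infty$ as $t\to0$ and as $t\to1$. On an extended probability space
there are centered Gaussian processes $\bGam_N$ with independent increments such that
$\max_k\|\Cov\bGam_N(k)-\bG_k\|=o(N)$ and
\[
\max_{1\le k<N}\frac{\|\hat\bS_k-(\bGam_N(k)-\bU_k\bGam_N(N))\|}{N^{1/2}w(k/N)}=o_P(1).
\]
\end{theorem}

This suggests standardizing with
\[
\bSig_k=(\bI-\bU_k)\bG_k(\bI-\bU_k)^\T+\bU_k\bG_k^*\bU_k^\T ,
\]
the finite sample version of the matrix $N\tilde\bG(k/N)$ of HRZ. A \emph{gauge} is a
convex function $q:\mathbb R^d\to[0,\infty)$, not identically zero, with
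$q(\lambda\by)=\lambda q(\by)$ for $\lambda\ge0$. Norms are gauges, and so are
one-sided statistics such as $\max(0,y_1,\dots,y_d)$. We study
\[
T_N=\max_{n_0\le k\le N-n_0}q\big(\bSig_k^{-1/2}\hat\bS_k\big).
\]

Two matrices describe its distribution. The first depends only on the gauge. For a
standard normal vector $\bN$ in $\mathbb R^d$ let
\[
\bM(r)=\tfrac12E\big[\bN\bN^\T\mathbf 1\{q(\bN)>r\}\big],\qquad \mu(r)=\tr\bM(r).
\]
The function $\mu$ is continuous and decreases strictly to $0$. The second depends
only on the data generating process. With $t_j=\lf\exp(j^{1/2})\rf$ let
\[
\bL_{N,1}=\mathbf 1\{\varrho_1<1/2\}\sum_{j:\ t_j\ge n_0,\ t_{j+1}\le N/2}
\bG_{t_j}^{-1/2}(\bG_{t_{j+1}}-\bG_{t_j})\bG_{t_j}^{-1/2}.
\]
Define $\bL_{N,2}$ in the same way from $\varrho_2$ and $\bG^*_{N-t}$, and put
\[
\bL_N=\bL_{N,1}+\bL_{N,2},\qquad \kappa=\sum_{j=1}^2(1+2\varrho_j)\mathbf 1\{\varrho_j<1/2\}.
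\]

\begin{theorem}\label{t2}
Let $H_0$ and Assumptions \ref{a1} and \ref{a2} hold. For every gauge $q$, if
$\mu(r_N)\log N\to x\in(0,\infty)$, then
\[
P\{T_N\le r_N\}=\exp\big(-\tr[\bM(r_N)\bL_N]\big)+o(1).
\]
Moreover, $\|\bL_N\|=O(\log N)$ and $\tr\bL_N=(d\kappa+o(1))\log N$.
\end{theorem}

The trace of $\bL_N$ is essentially an increment of $\log\det\bG_k$, so to first order it
does not depend on the path of the covariances. The matrix $\bL_N$ itself does. We call $q$
\emph{balanced} if $\bM(r)/\mu(r)\to\bI/d$ as $r\to\infty$.

\begin{theorem}\label{t3}
(i) If $q$ is balanced, then under the conditions of Theorem \ref{t2},
\begin{equation}\label{pivot}
\lim_{N\to\infty}P\{T_N\le r_N\}=e^{-\kappa x}.
\end{equation}
(ii) If $q$ is not balanced, then \eqref{pivot} fails for some sequence of independent
normal covariates, with independent standard normal errors, that satisfies
Assumptions \ref{a1} and \ref{a2} with $\varrho_1=\varrho_2=0$. For this sequence
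$\liminf P\{T_N\le r_N\}<e^{-2x}$ whenever $\mu(r_N)\log N\to x\in(0,\infty)$.
\end{theorem}

If $q$ is invariant under permutations and sign changes of the coordinates, then
$\bM(r)$ is a multiple of $\bI$, so $q$ is balanced. Next let
$q(\by)=\max_{j\le J}|\bu_j^\T\by|$ with pairwise nonparallel unit vectors $\bu_j$. The events
$\{|\bu_j^\T\bN|>r\}$ are asymptotically disjoint, and on the $j$th of them $\bN/r$
concentrates at $\pm\bu_j$. Hence this $q$ is balanced exactly when
$\sum_j\bu_j\bu_j^\T$ is a multiple of $\bI$. For example,
$\max(|y_1|,|y_2|,|y_1+y_2|/\sqrt2)$ is not balanced.

Let $a(x)=(2\log x)^{1/2}$ and $b_d(x)=2\log x+(d/2)\log\log x-\log\Gamma(d/2)$.

\begin{corollary}\label{c1}
Under $H_0$ and Assumptions \ref{a1} and \ref{a2}, for all real $x$,
\begin{align*}
P\Big\{a(\log N)\max_{n_0\le k\le N-n_0}\|\bSig_k^{-1/2}\hat\bS_k\|\le x+b_d(\log N)\Big\}&\to\exp(-\kappa e^{-x}),\\
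P\Big\{a(\log N)\max_{n_0\le k\le N-n_0}\|\bSig_k^{-1/2}\hat\bS_k\|_\infty\le x+b_1(\log N)\Big\}&\to\exp(-\kappa de^{-x}).
\end{align*}
\end{corollary}

\begin{remark}
The conditions of Theorem 2.2 of HRZ (stationary regimes, $\nu>4$ moments, $\alpha>2$)
imply ours with $p=\nu/2$ and $\varrho_1=\varrho_2=0$, so that $\kappa=2$. Their
standardization is also covered, by Lemma \ref{reduce} with
$\bV(t)=N\tilde\bG(t/(N+1))$. In their model $\bL_N/\log N\to2\bI$, so the distinction
made in Theorem \ref{t3} does not arise.
\end{remark}

\begin{remark}
If the errors in that model are multiplied by $(i/N)^\varrho$, then
$\kappa=2+2\varrho$ for $0\le\varrho<1/2$ and $\kappa=1$ for $\varrho\ge1/2$. Theorem 3.3 of
HRZ states the constant $(2\varrho+2)/(2\varrho+1)$, which needs correction for
$\varrho>0$, already when $\bx_i=1$. The variance of $\bS_k$ grows by a factor of order
$N^{1+2\varrho}$, so the left end contributes $1+2\varrho$ and not its reciprocal. For
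$\varrho\ge1/2$ the error in $\hat\bbe_N$ is no longer negligible there, and the left end
contributes nothing.
\end{remark}

\begin{remark}\label{sharp}
For each $0<\alpha<1/2$, Corollary \ref{c1} is false if Assumption \ref{a1} is required
only with that $\alpha$. A counterexample is given at the end of Appendix \ref{appA}.
\end{remark}

\section{Standardization with estimated covariances}\label{s3}

\begin{assumption}\label{a3}
(i) $K$ is an even, nonnegative definite function with $K(0)=1$, $K=0$ outside $[-1,1]$ and
$\int K>0$, and $K$ is the integral of a function of bounded variation.
(ii) $h=h(N)$ is an integer, $N/h\to\infty$ and $\log h/\log\log\log N\to\infty$.
\end{assumption}

The Bartlett and Parzen kernels qualify. We use separate estimators before and after $k$:
\[
\hat\bG_k=\sum_{i,j\le k}K\Big(\frac{i-j}h\Big)\hat\bxi_i\hat\bxi_j^\T,\qquad
\hat\bG_k^*=\sum_{i,j>k}K\Big(\frac{i-j}h\Big)\hat\bxi_i\hat\bxi_j^\T .
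\]
With $\hat\bA_k=\sum_{i\le k}\bx_i\bx_i^\T$ and $\hat\bU_k=\hat\bA_k\hat\bA_N^{-1}$, let
\[
\hat\bSig_k=(\bI-\hat\bU_k)\hat\bG_k(\bI-\hat\bU_k)^\T+\hat\bU_k\hat\bG_k^*\hat\bU_k^\T,\qquad
\hat T_N=\max_{1\le k<N}q\big(\hat\bSig_k^{-1/2}\hat\bS_k\big).
\]
Singular matrices are inverted in the Moore--Penrose sense.

\begin{theorem}\label{t4}
Let $H_0$ and Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold with
$|\varrho_1|,|\varrho_2|<1/2$, and let $q$ be balanced. If
$\mu(r_N)\log(N/h)\to x\in(0,\infty)$, then
\[
\lim_{N\to\infty}P\{\hat T_N\le r_N\}=e^{-\kappa x}.
\]
In particular, Corollary \ref{c1} holds for $\hat T_N$ with $\log(N/h)$ in place of $\log N$.
\end{theorem}

No additional moments are needed. By comparison, Theorem 2.3 of HRZ assumes $\nu\ge8$
moments and $h=o(N^{1/3-2/(3\nu)})$. It bounds the estimation error by $o_P(N)$, which does
not control $\hat\bG_k^{-1}$ for $k=o(N)$.

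The bandwidth matters because $\|\hat\bSig_k^{-1/2}\hat\bS_k\|$ stays bounded for $k\le h$.
Suppose that $\log h/\log N\to\vartheta<1$ and $\varrho_1=\varrho_2=0$. With the usual
constants $a(\log N)$ and $b_d(\log N)$, the Euclidean statistic then has the limit
$\exp(-2(1-\vartheta)e^{-x})$.

\begin{remark}
After their Theorem 3.4, HRZ state the limit $\exp(-2e^{-x})$, without proof, for the
standardization $(1-2t)\hat\bG_{\lf Nt\rf}+t^2\hat\bG_N$. We use $\hat\bSig_k$ because their
matrix need not be nonnegative. Take $\bx_i=1$, independent standard normal errors, the Bartlett kernel
and $t=1-1/N$. Their expression is $t^2(\hat\bG_N-\hat\bG_{N-1})+O_P(1/N)$. Divided by
$h^{1/2}$, it equals $2\eps_Nh^{-1/2}\sum_{l=1}^h(1-l/h)\eps_{N-l}+o_P(1)$, so it is negative
with probability tending to $1/2$.
\end{remark}

\section{Critical values and consistency}\label{s4}

The constant $\kappa$ need not be known. Put $n=N/h$ and $k_*=\lceil h\log n\rceil$. Let
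$\hat\Lambda_N$ be the point of $[1,4\log n]$ nearest to
\[
\log\frac{(\tr\hat\bG_N)^2}{\tr\hat\bG_{k_*}\,\tr\hat\bG^*_{N-k_*}},
\]
or $1$ if this is undefined. We use the $p$-value
\[
\hat p_N=1-\exp\big(-\hat\Lambda_N\,\mu(\hat T_N)\big).
\]
If $F_j$ is the $\chi^2_j$ distribution function, then $\mu(r)=(d/2)(1-F_{d+2}(r^2))$ for the
Euclidean norm, and $\mu(r)=(d/2)(1-F_3(r^2)F_1^{d-1}(r^2))$ for the maximum norm.

\begin{theorem}\label{t5}
(i) Under the conditions of Theorem \ref{t4}, $\hat p_N$ converges in distribution to the
uniform law on $[0,1]$.

(ii) Let $H_A$ and Assumptions \ref{a1} and \ref{a3} hold, and let $q$ be a norm. Suppose that
$R$ is fixed and $\bA_{k_j}-\bA_{k_{j-1}}\ge cN\bI$ for $1\le j\le R+1$ and some $c>0$. If
$\Delta_N=\max_j\|\bbe_{j+1}-\bbe_j\|$ satisfies $N\Delta_N^2/\log\log n\to\infty$, then
$\hat p_N\to0$ in probability.
\end{theorem}

\section{Conclusion}\label{s5}

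The Darling--Erd\H{o}s law for residual CUSUM statistics needs no stationary regimes. It is
free of the heteroscedasticity exactly for balanced gauges, and kernel standardization replaces
$N$ by $N/h$. We have not treated the boundary case $\alpha=1/2$, or estimated covariances when
some $\varrho_j\ge1/2$. The results are asymptotic. Convergence in such laws is slow, and finite
sample accuracy has not been examined here.

\appendix
\section{Proofs of Theorems \ref{t1}--\ref{t3}}\label{appA}

The positive constants $c,C,\delta$ may change from line to line. A factor $O_P(1)$ never
depends on the running index $k$ or $t$. We may assume $p\le3$. We write $v=v_1$ and
$\sigma^2(I)=\sum_{i\in I}\sigma_i^2$, so that $\sigma^2([1,k])\asymp v(k)$ for $1\le k\le N$.
Rescaling $q$, we may assume $\max_{\|\by\|=1}q(\by)=1$. Then $q$ is $1$-Lipschitz, and every
subgradient $\bg$ of $q$ at $\by$ satisfies $\|\bg\|\le1$ and $\bg^\T\by=q(\by)$.

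Reversing the sample interchanges $\varrho_1$ and $\varrho_2$ and preserves the assumptions. It
turns $\hat\bS_k,\bSig_k,\hat\bSig_k$ into $-\hat\bS_{N-k},\bSig_{N-k},\hat\bSig_{N-k}$, and
$q(-\,\cdot)$ has the same $\bM$ as $q$. So every estimate for $k\le N/2$ has a mirror image.

For a sequence $a$ and an index set $I$, let
$\omega(a,I)=\max_{j\le k}\|\sum_{i\in I\cap[j,k]}a_i\|$. Suppose that the $a_i$ are centered, and
independent within each residue class modulo $m$. Let $s>1$ and $s'=\min(s,2)$. The Doob and
Marcinkiewicz--Zygmund inequalities in each class, followed by H\"older's inequality, give
\begin{equation}\label{mdep}
\|\omega(a,I)\|_{L^s}\le Cm^{1-1/s'}\Big(\sum_{i\in I}\|a_i\|_{L^s}^{s'}\Big)^{1/s'}.
\end{equation}

\begin{lemma}\label{mom}
Under Assumptions \ref{a1} and \ref{a2}(i), for all $I$, $m$ and $k$,
\begin{gather}
\|\omega(\bxi-\bxi^{(m)},I)\|_{L^p}\le Cm^{1/2-\alpha}\sigma(I),\qquad
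\|\omega(\bxi,I)\|_{L^p}+\|\omega(\bxi^{(m)},I)\|_{L^p}\le C\sigma(I),\label{m1}\\
\|\hat\bA_k-\bA_k\|=O_P(1)k^{1-\delta},\quad\|\hat\bU_k-\bU_k\|=O_P(1)k^{1-\delta}/N,\quad
\|\bU_k\|\le Ck/N.\label{m2}
\end{gather}
Under $H_0$ we also have $\|\hat\bbe_N-\bbe_1\|=O_P(N^{-1/2})$ and
\begin{equation}\label{m3}
\hat\bS_k=\bS_k-\hat\bU_k\bS_N,\qquad\|\hat\bS_k-\bS_k\|=O_P(1)kN^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{mdep}, $\|\omega(\bxi^{(2m)}-\bxi^{(m)},I)\|_{L^p}\le Cm^{1/2-\alpha}\sigma(I)$ and
$\|\omega(\bxi^{(1)},I)\|_{L^p}\le C\sigma(I)$. Summation over $m,2m,4m,\dots$ gives \eqref{m1}.
For $a_i=\bx_i\bx_i^\T-E\bx_i\bx_i^\T$ we have
\[
\|a_i-a_i^{(m)}\|_{L^{p/2}}\le2\|\bx_i\bx_i^\T-\bx_i^{(m)}\bx_i^{(m)\T}\|_{L^{p/2}}\le Cm^{-\alpha}.
\]
As $1-2/p<\alpha$, the same argument gives $\|\omega(a,[1,k])\|_{L^{p/2}}\le Ck^{2/p}$. Summing
over dyadic $k$ proves the first claim in \eqref{m2} for $\delta<1-2/p$. The other two follow from
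$\|\bA_k\|\le Ck$ and $\bA_N\ge cN\bI$. Finally, under $H_0$,
$\hat\bbe_N-\bbe_1=\hat\bA_N^{-1}\bS_N$ and $\|\bS_N\|=O_P(N^{1/2})$. Here and below we ignore
the event, of vanishing probability, that $\hat\bA_N$ is singular.
\end{proof}

Gaussian approximations for nonstationary series are given by Karmakar and Wu (2020) and
Mies and Steland (2023). We need a version weighted at both ends, but any polynomial rate will do.
It follows from blocking and the coupling method of Yurinskii (1977).

\begin{lemma}\label{couple}
Under Assumption \ref{a1} there is, on an extended space, a continuous centered Gaussian process
$\bGam_N(t)$, $0\le t\le N$, with independent increments and piecewise linear covariance
$\bH(t)=\Cov\bGam_N(t)$, such that
\begin{gather}
\Big\|\sup_{1\le t\le N}t^\delta v^{-1/2}(t)\|\bS_{\lf t\rf}-\bGam_N(t)\|\Big\|_{L^2}\le C,\label{k1}\\
\|\bH(t)-\bG_{\lf t\rf}\|\le Cv(t)t^{-\delta}\quad(1\le t\le N),\qquad
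\|\bH'(t)\|\le Cv(t)/t\quad(1\le t\le N/2).\label{k2}
\end{gather}
The same holds for the reversed sample and $\bGam_N(N)-\bGam_N(N-t)$.
\end{lemma}

\begin{proof}
Let $\gamma\ge2$ be an integer. Divide $(0,\lf N/2\rf]$ into the cells $I_j=((j-1)^\gamma,j^\gamma]$,
joining the remainder to the last complete cell. Divide the other half in the same way, starting from
$N$. The cell $I_j$ has length $l\asymp j^{\gamma-1}$, the $\sigma_i$ are of one order on it, and
$\sigma^2(I_j)\asymp v(j^\gamma)/j$.

Cut $I_j$ into $O(l^{1/2})$ pieces of length at most $\lceil l^{1/2}\rceil$. With
$m=\lceil l^{1/4}\rceil$, delete the first and last $m$ indices of each piece. Let $\mathbf X_j$ be
the sum of $\bxi_i^{(m)}$ over the remaining indices. Each piece now involves only its own $\eta$'s, so all
pieces of all cells are independent. By \eqref{m1},
\[
\Big\|\sum_{i\in I_j}\bxi_i-\mathbf X_j\Big\|_{L^p}\le C\sigma(I_j)(m^{1/2-\alpha}+l^{-1/8}).
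\]
Also, $\mathbf X_j/\sigma(I_j)$ is a sum of independent centered vectors whose $p$th moments add up
to at most $C\beta$, where $\beta=l^{-(p-2)/4}$.

For a closed set $F$ with $\varepsilon$-neighbourhood $F^\varepsilon$, mollification gives a smooth $f$ with
$\mathbf 1_F\le f\le\mathbf 1_{F^\varepsilon}$ whose second order Taylor remainder at increment $\by$
is at most $C(\|\by\|/\varepsilon)^p$. Replace the summands one at a time by normal vectors with the same
covariances. This changes $Ef$ by at most $C\beta\varepsilon^{-p}$, so
$P\{\mathbf X_j/\sigma(I_j)\in F\}\le P\{\bg_j/\sigma(I_j)\in F^\varepsilon\}+C\beta\varepsilon^{-p}$
for $\bg_j\sim N(\mathbf 0,\Cov\mathbf X_j)$. By the theorem of Strassen (1965), this inequality for all closed $F$
yields a coupling with
$P\{\|\mathbf X_j-\bg_j\|>\varepsilon\sigma(I_j)\}\le C\beta\varepsilon^{-p}$.
We construct these couplings independently, with $\varepsilon=\beta^{1/(p+1)}$. Both vectors have
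$L^p$ norm $O(\sigma(I_j))$. By H\"older's inequality, $\mathbf e_j=\sum_{i\in I_j}\bxi_i-\bg_j$ satisfies
$\|\mathbf e_j\|_{L^2}\le C\sigma(I_j)l^{-\delta_0}$, where $\delta_0>0$ depends only on $p$ and $\alpha$.
Choose $\gamma$ with $(\gamma-1)\delta_0\ge1$. Then $\|\mathbf e_j\|_{L^2}\le Cv^{1/2}(j^\gamma)j^{-3/2}$.

Using independent Brownian bridges, let $\bGam_N$ be on each cell a Brownian motion with total increment
$\bg_j$. The bound on $\bH'$ follows. The oscillations of $\bS$ and $\bGam_N$ on $I_j$ have $L^p$ norm
$O(\sigma(I_j))$. For $\delta<1/2+\varrho_1$ the weight $t^\delta v^{-1/2}(t)$ decreases. So the part
$t\le\lf N/2\rf$ of \eqref{k1} is at most
\[
C\sum_jj^{\gamma\delta-3/2}+C\Big(\sum_jj^{p(\gamma\delta-1/2)}\Big)^{1/p},
\]
which is finite for small $\delta$. The mirror image of this estimate shows that the errors in the second half
total $O(N^{1/2-\delta})$ in $L^2$. This proves \eqref{k1}. The first bound in \eqref{k2} follows by the
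Cauchy--Schwarz inequality.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t1}.}
Here $v(k)\le k$. By \eqref{m3}, the vector in the numerator is
\[
(\bS_k-\bGam_N(k))-\bU_k(\bS_N-\bGam_N(N))-(\hat\bU_k-\bU_k)\bS_N .
\]
By Lemmas \ref{mom} and \ref{couple} and reversal, its norm is $O_P(1)\min(k,N-k)^{1/2-\delta}$. The ratio
is therefore $O_P(N^{-\delta})$ for $\varepsilon\le k/N\le1-\varepsilon$. For the other $k$ it is at most
$O_P(1)$ times the supremum of $(t(1-t))^{1/2}/w(t)$ over $\min(t,1-t)\le\varepsilon$. Let
$\varepsilon\to0$. The covariance statement is in \eqref{k2}.\qed

\medskip
We turn to the Gaussian problem. Limits are now taken as $r\to\infty$, and
\[
b=\log^2r,\qquad\ell=\log^3r,\qquad\Delta=\ell/r^2,\qquad\psi=\psi(r)=P\{q(\bN)>r\}.
\]
Write $\bN=\rho\bth$, where $\rho=\|\bN\|$ and $\bth$ are independent, and let $\bar F(y)=P\{\rho>y\}$.
Then $\psi=E\bar F(r/q(\bth))$. A unit vector $\bu$ with $q(\bu)=1$ is a subgradient at $\bu$, so
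$q(\by)\ge\bu^\T\by$. Together with $\bar F(y)\le C(1+y)^de^{-y^2/2}$, this gives
\begin{equation}\label{tail0}
cr^{-1}e^{-r^2/2}\le\psi\le Cr^de^{-r^2/2},\qquad E[\rho^2;\rho^2>r^2+b]=o(\psi).
\end{equation}
Consequently
\begin{equation}\label{Mr}
\bM(r)=\tfrac12r^2E[\bth\bth^\T\bar F(r/q(\bth))]+O(b\psi),\qquad\mu(r)\sim r^2\psi/2 .
\end{equation}
Let $\Theta$ be the set of unit vectors with $q\ge1-\ell^3/r^2$. The hazard rate of $\rho$ at $y$ is
$y+O(1/y)$. Hence, uniformly in $\bth\in\Theta$ and $|z|\le2\ell^2$,
\begin{equation}\label{tail}
\bar F\big((r-z/r)/q(\bth)\big)=(1+o(1))e^z\bar F(r/q(\bth)).
\end{equation}
Directions outside $\Theta$ are negligible by \eqref{tail0}, so $\mu(r+o(1/r))\sim\mu(r)$. As $\bM$ is monotone,
\begin{equation}\label{stable}
\|\bM(r+o(1/r))-\bM(r)\|=o(\mu(r)).
\end{equation}

In the next two lemmas, $\bGam(s)$, $0\le s\le T$, is any continuous centered Gaussian process with independent
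increments, also independent of $\bGam(0)$. Its covariance $\bR^2(s)$ is positive definite and piecewise $C^1$. Put
$\bY=\bR^{-1}\bGam$ and $\bB=\bR^{-1}(\bR^2)'\bR^{-1}$. We assume that
\begin{equation}\label{gauss}
\|\bB(s)\|\le C_0,\qquad\|\bR^{-1}(t)\bR(s)\|\le C_0e^{-c_0(t-s)}\quad(s\le t).
\end{equation}
All error terms depend only on $r$, $q$, $c_0$ and $C_0$.

Let $\bD=\bR^{-1}\bR'$, so that $\bD+\bD^\T=\bB$. In an eigenbasis of $\bR$, with eigenvalues $\lambda_i$,
we have $D_{ij}=\lambda_jB_{ij}/(\lambda_i+\lambda_j)$. Thus $\|\bD\|\le C$. Moreover,
\begin{equation}\label{sde}
d\bY=-\bD\bY\,ds+d\bJ,
\end{equation}
where $d\bJ=\bR^{-1}d\bGam$ defines a Gaussian martingale with covariance $\int\bB$.

\begin{lemma}\label{cell}
Let $I=[s_0,s_1]$ have length at most $\Delta$, and let $\cE=\{\sup_Iq(\bY)>r\}$. Then
\[
P(\cE)=\int_I\tr[\bM(r)\bB(s)]\,ds+o(\ell\psi)=O(\ell\psi),\qquad
P\big(\cE,\ \|\bY(s_1)\|^2>r^2-b\big)=O(b\psi).
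\]
\end{lemma}

\begin{proof}
Write $\bY(s_0)=\rho\bth$, take $\bJ(s_0)=\mathbf 0$, and let $\zeta=r\sup_I\|\bJ\|$. Then $\rho$, $\bth$ and
$\bJ$ are independent, and $P\{\zeta>z\}\le Ce^{-cz^2/\ell}$. By \eqref{sde},
\begin{equation}\label{move}
\sup_I\|\bY-\rho\bth\|\le C\rho\Delta+2\zeta/r .
\end{equation}

\emph{Localization.} On $\cE$ we have $\rho>r-(C\ell+2\zeta)/r$. Since
$\bar F(r-z/r)\le Cr^de^{-r^2/2+z}$ for all $z\ge0$,
\[
P(\cE,\zeta>\ell^2)\le Cr^de^{-r^2/2+C\ell}E[e^{2\zeta};\zeta>\ell^2]=o(\psi).
\]
If $\cE$ occurs, $\zeta\le\ell^2$ and $\rho^2\le r^2+b$, then \eqref{move} gives
$\rho q(\bth)\ge r-C\ell^2/r$. By \eqref{tail0}, $P(\cE\setminus\cR)=o(\psi)$, where
\[
\cR=\{\zeta\le\ell^2,\ |\rho-r|\le\ell^3/r,\ \bth\in\Theta\}.
\]

\emph{Linearization.} On $\cR$ we have $\|\bY(s)-r\bth\|\le2\ell^3/r$ for $s\in I$. A subgradient $\bg$ at
$\bY(s)$ therefore satisfies $r\bg^\T\bth\ge q(\bY(s))-2\ell^3/r\ge r-5\ell^3/r$, whence
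$\|\bg-\bth\|\le C\ell^{3/2}/r$. By convexity, $q(\bY(s))-q(\bY(s_0))$ lies between the values of
$\bg^\T(\bY(s)-\bY(s_0))$ for subgradients at these two points. Put
\[
X_0=r(\rho q(\bth)-r),\qquad X(s)=r\bth^\T\bJ(s)-\frac{r^2}2\int_{s_0}^s\bth^\T\bB\bth .
\]
Using \eqref{sde}, \eqref{move} and $2\bth^\T\bD\bth=\bth^\T\bB\bth$, we obtain on $\cR$, for large $r$ and
$\varepsilon=r^{-1/2}$,
\begin{align}
|r(q(\bY(s))-r)-X_0-X(s)|&\le\varepsilon,\label{lin1}\\
\big|\tfrac12(\|\bY(s)\|^2-r^2)-r(\rho-r)-X(s)\big|&\le\varepsilon.\label{lin2}
\end{align}
Indeed, both errors are $O(\ell^6/r)$.

\emph{The probability of $\cE$.} Given $\bth$, the process $X$ is a time change of $W(u)-u/2$,
$0\le u\le\tau$, where $W$ is a Wiener process and $\tau=r^2\int_I\bth^\T\bB\bth\le C\ell$. Let
$X^*=\sup_IX\in[0,\zeta]$. The distribution of the maximum of Brownian motion with drift gives
\begin{equation}\label{pick}
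E[e^{X^*}\mid\bth]=(2+\tau/2)\Phi(\sqrt\tau/2)+\sqrt\tau\,\Phi'(\sqrt\tau/2)=\tau/2+O(1),
\end{equation}
with $\Phi$ the standard normal distribution function. Let $\cR_0=\{\bth\in\Theta,\zeta\le\ell^2\}$.
By \eqref{lin1},
\[
\cR_0\cap\{X_0+X^*>\varepsilon,\ \rho^2\le r^2+b\}\ \subset\ \cE\cap\cR\ \subset\ \cR_0\cap\{X_0+X^*>-\varepsilon\}.
\]
Condition on $(\bth,\bJ)$ and apply \eqref{tail}. This gives
\[
P(\cE)=(1+o(1))E[\bar F(r/q(\bth))e^{X^*};\cR_0]+o(\psi).
\]
Dropping the restriction to $\cR_0$ costs $o(\psi)$, by \eqref{tail0}, \eqref{pick} and
$E[e^\zeta;\zeta>\ell^2]=o(1)$. Now \eqref{pick} and \eqref{Mr} prove the first claim.

\emph{The end point.} By the same calculation, the directions with $q(\bth)<1-b/r^2$ contribute at most
$C\ell\bar F(r+b/r)+o(\psi)=o(\psi)$ to $P(\cE)$. For the other directions,
$r(\rho-r)\le X_0+(1+o(1))b$ on $\cR$. By \eqref{lin2}, $\|\bY(s_1)\|^2>r^2-b$ then implies
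$X_0+X(s_1)>-2b$. So \eqref{tail} bounds the second probability by
\[
CE\big[\bar F(r/q(\bth))\,e^{X(s_1)}\min(e^{X^*-X(s_1)},e^{2b})\big]+o(\psi).
\]
Given $\bth$, the density $e^{X(s_1)}$ changes the drift of $X$ to $+1/2$. Under the new measure, time reversal
shows that $X^*-X(s_1)$ is stochastically smaller than $Z=\sup_{u\ge0}(W(u)-u/2)$. The variable $Z$ is standard
exponential, so $E\min(e^Z,e^{2b})=1+2b$. The second claim follows.
\end{proof}

\begin{lemma}\label{poisson}
If \eqref{gauss} holds and $T\mu(r)\le C_0$, then
\[
P\Big\{\sup_{0\le s\le T}q(\bY(s))\le r\Big\}=\exp\Big(-\int_0^T\tr[\bM(r)\bB(s)]\,ds\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Cut $[0,T]$ into intervals of length $\Delta$, the last possibly shorter. By \eqref{Mr} there are
$O(1/(\ell\psi))$ of them. Let $\cE_j$ be their exceedance events.

By \eqref{sde} and It\^o's formula, $\exp(\|\bY(s)\|^2/2-\int_0^s\tr\bB/2)$ is a positive local martingale. Put
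$g=(\log r)^{3/2}$. Since $q\le\|\cdot\|$, the maximal inequality for positive supermartingales gives, on
$\{\|\bY(s)\|^2\le r^2-b\}$,
\begin{equation}\label{return}
P\Big\{\sup_{s\le t\le s+g}q(\bY(t))>r\ \Big|\ \bY(u),u\le s\Big\}\le e^{-b/2+Cg}=o(1).
\end{equation}
Next, $\bY$ is Markov and $\Cov(\bY(t),\bY(s))=\bR^{-1}(t)\bR(s)$ for $s\le t$. The maximal correlation of two jointly normal
vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence, if $F$ depends on $\bY$ up to
time $s$ and $F'$ on $\bY$ from time $t$ on,
\begin{equation}\label{mix}
|P(F\cap F')-P(F)P(F')|\le C_0e^{-c_0(t-s)}(P(F)P(F'))^{1/2}.
\end{equation}

Consider a run of at most $r^6$ consecutive intervals. If $\cE_j$ and a later $\cE_i$ of the run both occur, then
one of three things happens: $\|\bY\|^2>r^2-b$ at the end of the $j$th interval; this fails, but there is an exceedance
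within a further time $g$; or $\cE_i$ occurs for an interval at distance at least $g-1$. By Lemma \ref{cell},
\eqref{return} and \eqref{mix},
\[
P\Big(\cE_j\cap\bigcup_{i>j}\cE_i\Big)\le O(b\psi)+o(\ell\psi)+Cr^6(\ell\psi)^2+C\ell\psi\Delta^{-1}e^{-c_0g}=o(\ell\psi).
\]
Decompose $\bigcup\cE_j$ according to the last event that occurs. It follows that the probability of an exceedance in the
run is the integral of $\tr[\bM(r)\bB]$ over the run, with an error $o(\ell\psi)$ per interval.

Now group the intervals alternately into long runs of $\lf r^6\rf$ and short runs of $\lf r^5\rf$, the last run possibly
incomplete. The short runs contribute $O(1/r)$ both to the probability and to the integral. The long runs are at least
$r^3$ apart. By \eqref{mix} they may be treated as independent, with total error $O(\psi^{-1}e^{-c_0r^3})=o(1)$. Their
exceedance probabilities are uniformly $o(1)$ and sum to $\int_0^T\tr[\bM(r)\bB]+o(1)$, which is bounded. The lemma follows.
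\end{proof}

We return to the regression, under Assumptions \ref{a1} and \ref{a2}. By \eqref{k2}, there is a constant $n_1$ with
\begin{equation}\label{Hv}
cv(t)\bI\le\bH(t)\le Cv(t)\bI,\qquad n_1\le t\le N/2 .
\end{equation}
By \eqref{k2} and \eqref{Hv}, $\bY_N(t)=\bH^{-1/2}(t)\bGam_N(t)$ satisfies \eqref{gauss} in the time $s=\log t$, with
$c_0=1/2+\varrho_1$. For later use we allow any $h\ge1$ with $n=N/h\to\infty$, and put
\[
\cI=[h\log n,N/\log n],\qquad\tilde\bL_N=\int_\cI\bH^{-1/2}(t)\bH'(t)\bH^{-1/2}(t)\,dt .
\]
The trace of the integrand is $(\log\det\bH)'$, so \eqref{Hv} gives
\begin{equation}\label{trace}
\tilde\bL_N\ge\mathbf 0,\qquad\tr\tilde\bL_N=(d(1+2\varrho_1)+o(1))\log n .
\end{equation}
In logarithmic time, $\cI$ has length at most $\log n$, and $[h,N/2]\setminus\cI$ consists of two intervals of length at
most $\log\log n$. Lemma \ref{poisson} for the Euclidean norm and \eqref{k1} therefore imply
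\begin{gather}
\sup_\cI\|\bY_N\|\le(1+o_P(1))(2\log\log n)^{1/2},\label{in}\\
\sup_{t\in[h,N/2]\setminus\cI}v^{-1/2}(t)\|\bS_{\lf t\rf}\|=O_P((\log\log\log n)^{1/2}).\label{out}
\end{gather}
The values $t<n_1$ contribute $O_P(1)$ to \eqref{out}.

\begin{lemma}\label{reduce}
Let $H_0$ and Assumptions \ref{a1} and \ref{a2} hold with $\varrho_1<1/2$, and let $h\le h'\le h\log n$. Let $\bV(t)$,
$h'\le t\le N/2$, be random symmetric matrices with
\[
P\{\bV(t)\ge cv(t)\bI\text{ for all }t\}\to1,\qquad
\sup_{t\in\cI}\|\bV(t)-\bG_{\lf t\rf}\|/v(t)=o_P(1/\log\log n).
\]
If $\mu(r_N)\log n\to x\in(0,\infty)$, then the events
\[
\Big\{\sup_{h'\le t\le N/2}q(\bV^{-1/2}(t)\hat\bS_{\lf t\rf})\le r_N\Big\}\quad\text{and}\quad
\Big\{\sup_\cI q(\bY_N)\le r_N\Big\}
\]
differ by an event of probability $o(1)$. Both have probability $\exp(-\tr[\bM(r_N)\tilde\bL_N])+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{tail0} and \eqref{Mr}, $r_N\sim(2\log\log n)^{1/2}$. By \eqref{m3},
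$\|\hat\bS_k-\bS_k\|=O_P(1)v^{1/2}(k)(k/N)^{1/2-\varrho_1}$. So \eqref{out} shows that $t\notin\cI$ can be ignored.
The map $\bV\mapsto\bV^{-1/2}$ is Lipschitz on $\{\bV\ge c\bI\}$. Applying this to $\bV(t)/v(t)$ and $\bH(t)/v(t)$, and
using \eqref{k1}, \eqref{k2} and \eqref{in}, we get
\[
\sup_{t\in\cI}\|\bV^{-1/2}(t)\hat\bS_{\lf t\rf}-\bY_N(t)\|=o_P(1/r_N).
\]
Lemma \ref{poisson} gives the probability of the second event. By \eqref{stable} and \eqref{trace}, this probability changes by
$o(1)$ when $r_N$ is shifted by $o(1/r_N)$. This proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t2}.}
Take $h=1$ and $n_0\le k\le N/2$. Then $cN\bI\le\bG_k^*\le CN\bI$ and $v(k)\le N$. For unit vectors $\bu$ we have
$\|(\bI-\bU_k)^\T\bu\|+\|\bU_k^\T\bu\|\ge1$. With \eqref{m2}, this gives
\begin{equation}\label{Sig}
\bSig_k\ge cv(k)\bI,\qquad\|\bSig_k-\bG_k\|\le Cv(k)\big(k/N+(k/N)^{1-2\varrho_1}\big).
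\end{equation}

Suppose first that $\varrho_1<1/2$. Lemma \ref{reduce} applies with $\bV(t)=\bSig_{\lf t\rf}$ and $h'=n_0$. Since
$t_{j+1}/t_j=1+O(j^{-1/2})$, \eqref{k2} shows that $\|\bH(t)-\bH(t_j)\|\le Cv(t_j)j^{-1/2}$ on $[t_j,t_{j+1}]$. Hence,
for $t_j\ge n_1$, the integral of $\bH^{-1/2}\bH'\bH^{-1/2}$ over this interval differs from the $j$th term of $\bL_{N,1}$ by
$O(1/j+t_j^{-\delta})$. There are $O(\log^2N)$ terms, and the part outside $\cI$ is $O(\log\log N)$. Thus
\begin{equation}\label{riem}
\bL_{N,1}=\tilde\bL_N+O(\log\log N).
\end{equation}

Now suppose that $\varrho_1\ge1/2$. By Assumption \ref{a2}(iii), the singular values of $\bU_k$ are at least $ck/N$. So
\[
\bSig_k\ge\bU_k\bG_k^*\bU_k^\T\ge c(k^2/N)\bI\ge cv(k)\bI .
\]
By \eqref{m3}, $\|\bSig_k^{-1/2}(\hat\bS_k-\bS_k)\|=O_P(1)$. On $\cI$ the first term of $\bSig_k$ is $\bH(k)+o(v(k))$, so
$\bSig_k\ge(1+c)\bH(k)$ there. Now \eqref{k1}, \eqref{in} and \eqref{out} give
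\[
\max_{n_0\le k\le N/2}\|\bSig_k^{-1/2}\hat\bS_k\|\le((1+c)^{-1/2}+o_P(1))r_N .
\]
So this half of the sample produces no exceedance with probability tending to one, in agreement with $\bL_{N,1}=\mathbf 0$.

The second half is treated by reversal. The two Gaussian events depend on increments of $\bGam_N$ over disjoint intervals, so
they are independent. Multiplying their probabilities proves the formula. The claims on $\bL_N$ follow from \eqref{trace} and
\eqref{riem}.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.}
If $q$ is balanced, Theorem \ref{t2} gives $\tr[\bM(r_N)\bL_N]\to\kappa x$. This is (i).

If $q$ is not balanced, then $d\ge2$, and $\bM(r)/\mu(r)\to\bM_\infty\ne\bI/d$ along some sequence $r=r^{(j)}\to\infty$. Here
$\tr\bM_\infty=1$. Work in an orthonormal eigenbasis of $\bM_\infty$ whose first two eigenvalues satisfy $\lambda_1<\lambda_2$. Let
\[
\bR(u)=\begin{pmatrix}3+\cos u&z(u)\\ z(u)&3+\sin u\end{pmatrix}\oplus\bI_{d-2},\qquad
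z(u)=\big((3+\cos u)(3+\sin u)-1\big)^{1/2}.
\]
This matrix is positive definite with determinant $1$. The first two diagonal entries of $\bR^{-1}\bR'$ are
$-(3+\sin u)\sin u-zz'$ and $(3+\cos u)\cos u-zz'$. Their means over a period are $-1/2$ and $1/2$.

Put $\bH_*(t)=t\bR^2(\varepsilon\log t)$. For small $\varepsilon>0$ we have $c\bI\le\bH_*'(t)\le C\bI$ and
$\|\bH_*''(t)\|\le C/t$. Let $\bx_i\sim N(\mathbf 0,\bH_*'(i))$ and $\eps_i\sim N(0,1)$ all be independent. The assumptions hold,
and $\bG_k=\bH_*(k)+O(\log(k+1))$. Also,
\[
\bH_*^{-1/2}\bH_*'\bH_*^{-1/2}=t^{-1}\big[\bI+\varepsilon(\bR^{-1}\bR'+\bR'\bR^{-1})(\varepsilon\log t)\big].
\]
The proof of \eqref{riem} applies to $\bH_*$ and gives
$\tr[\bM_\infty\bL_{N,1}]\sim(1+\varepsilon(\lambda_2-\lambda_1))\log N$. At the other end,
$\Cov\bxi_{N-i}=\bH_*'(N)+O(i/N)$ for $i\le N/2$. So the $j$th term of $\bL_{N,2}$ is
$(t_{j+1}/t_j-1)(\bI+O(t_j/N))$, and $\bL_{N,2}/\log N\to\bI$.

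Along $N=\lceil\exp(x/\mu(r^{(j)}))\rceil$ we have $\mu(r_N)\sim\mu(r^{(j)})$. By monotonicity of $\bM$, it follows that
$\bM(r_N)/\mu(r_N)\to\bM_\infty$. By Theorem \ref{t2}, $P\{T_N\le r_N\}$ tends to
$\exp(-(2+\varepsilon(\lambda_2-\lambda_1))x)<e^{-2x}$ along this sequence.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{c1}.}
For the Euclidean norm, $\mu(r)\sim r^de^{-r^2/2}/(2^{d/2}\Gamma(d/2))$. Hence
$r_N=(x+b_d(\log N))/a(\log N)$ satisfies $\mu(r_N)\log N\to e^{-x}$. For the maximum norm, $\mu(r)$ is asymptotic to $d$ times
the one-dimensional expression. Apply Theorem \ref{t3}(i).\qed

\medskip
\noindent{\bf Proof of Remark \ref{sharp}.}
Let $d=1$ and $\bx_i=1$. Let $\eps_i=c\int[(i-u)_+^{1/2-\alpha}-(i-1-u)_+^{1/2-\alpha}]\,dW(u)$ be the increments of a standard
fractional Brownian motion $S$ with index $1-\alpha$. Let $\eta_j$ be the increment process of $W$ on $[j-1,j]$. The bounds of
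Assumptions \ref{a1} and \ref{a2} hold with this $\alpha$ and $\varrho_1=\varrho_2=0$, and $\bG_k=k^{2-2\alpha}$. For $k\le N/2$,
\[
|\bSig_k^{-1/2}\hat\bS_k|\le|S(k)|/k^{1-\alpha}+O_P(1)(k/N)^\alpha .
\]
The process $e^{-(1-\alpha)s}S(e^s)$ is stationary, with correlation $1-|s|^{2-2\alpha}(1/2+o(1))$ as $s\to0$. By the theorem of Pickands
(1969), its absolute value exceeds $r$ on a unit interval with probability $O(r^{\alpha/(1-\alpha)}e^{-r^2/2})=o(\mu(r))$. Apply a union bound at level
$r_N-1/r_N$ for $k\le N/\log N$, and at level $r_N/2$ for $N/\log N<k\le N/2$. By symmetry, $P\{T_N\le r_N\}\to1$ whenever
$\mu(r_N)\log N\to x\in(0,\infty)$.\qed

\section{Proofs of Theorems \ref{t4} and \ref{t5}}

For a real sequence $a$ and an interval $J$, let $Q(a,J)=\sum_{i,j\in J}K((i-j)/h)a_ia_j$ and $Q_k(a)=Q(a,[1,k])$. Then
$Q^{1/2}(\cdot,J)$ is a seminorm. Let $B_l=((l-1)h,lh]\cap[1,N]$.

\begin{lemma}\label{kern}
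Under Assumption \ref{a3}(i), for intervals $J,J'$ with at most $h$ elements,
\begin{equation}\label{bil}
\Big|\sum_{i\in J,\,j\in J'}K((i-j)/h)a_ia_j\Big|\le C\omega(a,J)\omega(a,J').
\end{equation}
For every interval $J$,
\begin{equation}\label{Q}
Q(a,J)\le C\sum_{l:\,B_l\cap J\ne\emptyset}\omega^2(a,B_l),\qquad
\Big(\sum_{i\in J}a_i\Big)^2\le C(1+|J|/h)Q(a,J).
\end{equation}
\end{lemma}

\begin{proof}
The absolute first differences of the sequence $K(l/h)$ sum to at most $C$. Its absolute second differences sum to at most $C/h$, since $K'$
has bounded variation. Summation by parts in $i$ and $j$ gives \eqref{bil}. Only equal or neighbouring blocks interact, so the first part of
\eqref{Q} follows.

For the second part, consider the nonnegative definite form $\langle\nu,\nu'\rangle=\iint K(s-t)\nu(ds)\nu'(dt)$. Let $\nu$ put mass $a_i$ at
$i/h$ for $i\in J$, and let $\nu'$ be Lebesgue measure on $[\min J/h-1,\max J/h+1]$. Then $\langle\nu,\nu\rangle=Q(a,J)$,
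$\langle\nu,\nu'\rangle=\sum_{i\in J}a_i\int K$, and $\langle\nu',\nu'\rangle\le C(1+|J|/h)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{hac}
Under the conditions of Theorem \ref{t4}, for $h\le k\le N$,
\[
\|\hat\bG_k-\bG_k\|\le v(k)\big(Ch^{-\delta}+O_P(1)(h/k)^\delta\big).
\]
\end{lemma}

\begin{proof}
By polarization it suffices to consider $a_i=\bu^\T\bxi_i$ and $\hat a_i=\bu^\T\hat\bxi_i$ for a fixed $\bu$. By \eqref{m1}, \eqref{Q}
and the Cauchy--Schwarz inequality, for $h\le k'\le N$,
\begin{equation}\label{Qm}
E\max_{k\le k'}|Q_k(a)-Q_k(a^{(m)})|\le Cm^{1/2-\alpha}v(k').
\end{equation}

\emph{Bias.} Take $m=\lceil h^{1/4}\rceil$. The covariances of $a^{(m)}$ vanish beyond lag $2m$, and $K$ is Lipschitz. So $EQ_k(a^{(m)})$ is
within $Cv(k)m^2/h$ of the variance of $\sum_{i\le k}a_i^{(m)}$. With \eqref{m1} and \eqref{Qm}, this gives
$|EQ_k(a)-\bu^\T\bG_k\bu|\le Cv(k)h^{-\delta}$.

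\emph{Fluctuation.} Fix $j\ge0$ with $2^jh<2N$, and consider $k\le\min(2^jh,N)$. Put $V_j=v(2^jh)$, $w_l=\sigma^2(B_l)$ and
$\lambda=\min(1,1+2\varrho_1,1+2\varrho_2)$. Then
\[
\sum_{l\le2^j}w_l\le CV_j,\qquad\max_{l\le2^j}w_l\le CV_j2^{-j\lambda}.
\]
Now take $m=hm'$ with $m'=\lceil2^{j\lambda/2}\rceil$. By \eqref{bil} and \eqref{m1}, with $w_0=0$,
\[
\Big\|\max_{k\in B_l}|Q_k(a^{(m)})-Q_{(l-1)h}(a^{(m)})|\Big\|_{L^{p/2}}\le C(w_{l-1}+w_l).
\]
The increment of $Q_k(a^{(m)})$ over $B_l$ involves only the $a_i^{(m)}$ with $i\in B_{l-1}\cup B_l$. These increments are therefore
independent within residue classes of $l$ modulo $2m'+2$. Apply \eqref{mdep} with $s=p/2$ to the centered increments, and use the last display within
blocks. We get
\[
E\max_k|Q_k(a^{(m)})-EQ_k(a^{(m)})|\le Cm'^{\,1-2/p}\Big(\sum_{l\le2^j}w_l^{p/2}\Big)^{2/p}\le CV_j(m'2^{-j\lambda})^{1-2/p}.
\]
With \eqref{Qm}, this gives $E\max_k|Q_k(a)-EQ_k(a)|\le CV_j2^{-2j\delta}$. Multiplying by $2^{j\delta}/V_j$ and summing over $j$ yields
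$|Q_k(a)-EQ_k(a)|=O_P(1)v(k)(h/k)^\delta$.

\emph{Residuals.} We have $|\hat a_i-a_i|\le C\|\bx_i\|^2\|\hat\bbe_N-\bbe_1\|$. As $p/2\le2$, \eqref{Q} gives
$Q_k^{1/2}(\hat a-a)\le C\|\hat\bbe_N-\bbe_1\|\Psi_j$ for $k\le\min(2^jh,N)$, where
\begin{equation}\label{Psi}
\Psi_j=\Big(\sum_{l\le2^j}\Big(\sum_{i\in B_l}\|\bx_i\|^2\Big)^{p/2}\Big)^{2/p},\qquad
E\Psi_j\le C(2^jh)2^{-j(1-2/p)}.
\end{equation}
Since $\varrho_1<1/2$, we have $2^jhN^{-1/2}\le CV_j^{1/2}$. Summing over $j$ as before gives
$Q_k^{1/2}(\hat a-a)=O_P(1)v^{1/2}(k)(h/k)^\delta$. The first two steps show that $Q_k(a)=O_P(1)v(k)$, and the triangle inequality for
$Q_k^{1/2}$ completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t4}.}
Let $n=N/h$, $h'=\lceil h(\log\log n)^{1/2}\rceil$ and $k\le N/2$. By Lemma \ref{hac} and its mirror image, with probability tending to one,
$cN\bI\le\hat\bG_k^*\le CN\bI$ for all these $k$, and $cv(k)\bI\le\hat\bG_k\le Cv(k)\bI$ for $k\ge h'$. The proof of \eqref{Sig} then gives
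$\hat\bSig_k\ge cv(k)\bI$ for $k\ge h'$, and
\[
\sup_{t\in\cI}\|\hat\bSig_{\lf t\rf}-\bG_{\lf t\rf}\|/v(t)=O_P\big(h^{-\delta}+(\log n)^{-\delta}\big)=o_P(1/\log\log n).
\]
So Lemma \ref{reduce} applies with $\bV(t)=\hat\bSig_{\lf t\rf}$.

It remains to consider $k<h'$. By \eqref{Q}, $\hat\bS_k\hat\bS_k^\T\le C(1+k/h)\hat\bG_k$. Since $\max_k\|\hat\bS_k\|=O_P(N^{1/2})$, we also
have $\hat\bS_k\hat\bS_k^\T\le O_P(1)\hat\bG_k^*$. Writing $\hat\bS_k=(\bI-\hat\bU_k)\hat\bS_k+\hat\bU_k\hat\bS_k$, we obtain
\begin{equation}\label{self}
\hat\bS_k\hat\bS_k^\T\le(Ck/h+O_P(1))\hat\bSig_k .
\end{equation}
Hence $\max_{k<h'}\|\hat\bSig_k^{-1/2}\hat\bS_k\|^2=O_P((\log\log n)^{1/2})=o_P(r_N^2)$, whether or not $\hat\bSig_k$ is singular.

As $q$ is balanced, \eqref{trace} gives $\tr[\bM(r_N)\tilde\bL_N]\to(1+2\varrho_1)x$. Reversal and the independence of the two Gaussian events
finish the proof.\qed

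\medskip
\noindent{\bf Proof of Theorem \ref{t5}.}
(i) By Lemma \ref{hac}, with probability tending to one the three traces are of the exact orders $N$, $v_1(k_*)$ and $v_2(k_*)$. Since
$0<\kappa<4$, it follows that $\hat\Lambda_N/\log n\to\kappa$ in probability. By Theorem \ref{t4}, $\kappa\mu(\hat T_N)\log n$ is asymptotically
standard exponential. This proves (i).

(ii) Let $D_N=\max_j\|\bbe_j-\hat\bbe_N\|$, so that $D_N\ge\Delta_N/2$. We have
\[
\hat\bS_{k_j}-\hat\bS_{k_{j-1}}=(\hat\bA_{k_j}-\hat\bA_{k_{j-1}})(\bbe_j-\hat\bbe_N)+O_P(N^{1/2}),
\]
and $\hat\bS_0=\hat\bS_N=\mathbf 0$. By \eqref{m2}, $\max_{j\le R}\|\hat\bS_{k_j}\|\ge cND_N$ with probability tending to one. Next,
$\|\hat\bxi_i-\bxi_i\|\le D_N\|\bx_i\|^2$. So \eqref{m1}, \eqref{m2}, \eqref{Q} and \eqref{Psi} give
\[
\max_k\|\hat\bSig_k\|^{1/2}=O_P(1)\big(N^{1/2}+D_NNn^{-(1-2/p)}\big).
\]
Apply the second part of \eqref{Q} on both $[1,k]$ and $(k,N]$. As in \eqref{self}, this gives $\hat\bS_k\hat\bS_k^\T\le Cn\hat\bSig_k$. Thus $\hat\bS_k$
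lies in the range of $\hat\bSig_k$, and $\|\hat\bSig_k^{-1/2}\hat\bS_k\|\ge\|\hat\bS_k\|/\|\hat\bSig_k\|^{1/2}$. As $q$ is a norm,
\[
1/\hat T_N=O_P\big(N^{-1/2}\Delta_N^{-1}+n^{-(1-2/p)}\big)=o_P((\log\log n)^{-1/2}).
\]
By \eqref{tail0} and \eqref{Mr}, $\hat\Lambda_N\mu(\hat T_N)\le4\mu(\hat T_N)\log n\to0$ in probability.\qed

\end{document}
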